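# The Price of Blending: Minimax Limits of Inference-Time Multi-Preference Alignment for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion Blend serves a preference $w$ over $m$ rewards by averaging the drifts of $m$ fine-tuned diffusion models with weights $w$. We determine how well this rule can perform when the fine-tuning procedure is chosen freely, for rewards in $[0,1]$ and KL weight $\alpha\to0$. If each model is trained on its own reward, the minimax regret against retraining for $w$ tends to $1-\max_iw_i$. In the worst case, no such procedure improves on discarding all rewards but one. If the models are trained jointly, the same linear rule follows the entire Pareto front, with minimax regret
$$\Big(\frac{m-1}{2}+o(1)\Big)\,\alpha\log\frac1\alpha .$$
This rate is dimension-free and allows drifts that depend on the trajectory. For Lipschitz rewards in moderately high dimension, Markov drifts attain it up to one logarithmic factor. Finally, adjusting the KL weight by blending with the frozen pre-trained model has minimax regret $\Theta(\alpha^{1/3})$. The proofs treat the sampler as a Gaussian channel with feedback, in which the KL penalty is the signal energy.

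## 1 Introduction

A diffusion model is usually aligned by maximizing a reward minus a KL penalty toward the pre-trained model. With several rewards, each weighting defines a new training problem. Cheng et al. (2025) asked whether a single fine-tuning procedure can prepare a model for all weightings and all regularization strengths. Their method, Diffusion Blend, trains one model per reward and combines the drifts linearly during sampling.

The method performs well in their experiments. Its analysis, however, discards a Jensen gap whose bound deteriorates as $\alpha$ decreases, which is when alignment has the most effect. Ishii et al. (2026) report that a blend of photorealism and sketch models superimposes a photograph and a line drawing. Such a failure could come from the linear rule, or from the way the blended models were trained. We therefore ask:

*Over all fine-tuning procedures, how close can a linear blend come to a model retrained for the user's preference?*

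Our contributions are the following.

- **Separate fine-tuning cannot succeed in general.** If each model sees a subset of the rewards, the minimax regret tends to the total weight of the rewards missed by the best single subset (Theorem 1). This holds for every atomless pre-trained model, with any training objective and unlimited computation.
- **Joint fine-tuning succeeds, at a sharp price.** There are $m$ drifts whose blends have regret at most $(\frac{m-1}{2}+o(1))\alpha\log\frac1\alpha$ for all preferences simultaneously. Their output laws also approach the reward-tilted targets (Theorem 2). The leading constant is optimal, even with adaptive blending coefficients (Theorem 3).
- **Memory is not essential.** Markov drifts on the original state space achieve regret $\widetilde O(m\alpha)$ (Theorem 4).
- **The frozen pre-trained model is a suboptimal anchor.** Using it to adjust the KL weight costs $\Theta(\alpha^{1/3})$. A jointly trained anchor reduces this to $O(\alpha\log\frac1\alpha)$ (Theorem 5 and Remark 4).

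## 2 Related Work

*Blending and guidance:* Cheng et al. (2025) bound the pointwise drift error of one procedure. Zhang et al. (2026) show that a fusion rule is exact for a step-level surrogate of the alignment objective. Lu et al. (2026) combine signed differences of expert scores. Linear score combinations generally miss the tilted distribution (Du et al., 2023; Bradley and Nakkiran, 2024), which motivates particle corrections (Skreta et al., 2025). These works study prescribed drifts. We optimize over the drifts and measure regret in the original objective.

*Preference-conditioned and jointly trained models:* Ishii et al. (2026) give the preference to the network as an input and prove approximate stationarity of the tilted target for small $1/\alpha$. Training interpolated parameters with randomly drawn preferences appears in Dimitriadis et al. (2023), Wang et al. (2024) and Zhong et al. (2024). The last of these recovers the Pareto front under an expressivity assumption. We determine the expressivity of drift blending.

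*Signaling through control:* A controller can communicate through the state it controls (Witsenhausen, 1968; Chen and Gündüz, 2026). Our upper bound uses the feedback coding idea of Schalkwijk and Kailath (1966), the relation between energy and information (Kadota et al., 1971), and the mixture bound from universal coding (Clarke and Barron, 1990). Its geometric ingredient is a form of the known counting bound for Macbeath regions (Arya et al., 2017), of which we give a short proof.

*Communication complexity:* Theorem 1 reduces alignment to multiparty set disjointness. Its combinatorial step combines the discrepancy bound of Babai et al. (1992) with polynomial approximation, following Razborov (2003), Chattopadhyay and Ada (2008), Lee and Shraibman (2009) and Sherstov (2016). We add the reduction from controlled diffusions, and a hybrid argument that gives the exact reward gap.

## 3 Preliminaries and Problem Formulation

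**Diffusion model and pre-training:** Let the pre-trained distribution $p$ have bounded support, scaled to lie in the unit ball of $\mathbb R^d$. We parametrize generation by the signal-to-noise ratio $s\in[0,\infty)$. Let $P$ be the law of $Y_s=s\xi+B_s$, where $\xi\sim p$ and $B$ is an independent Brownian motion. Then
$$dY_s=D(Y_s,s)\,ds+dW_s,\qquad D(y,s)=\mathbb E[\xi\mid Y_s=y],$$
where $W=Y-\int D\,ds$ is a Brownian motion under $P$. The output is $\xi=\lim_{s\to\infty}Y_s/s$.

This is the usual backward SDE started from pure noise, after a deterministic rescaling of space and time (Montanari, 2023). The rescaling preserves both blends and path KL divergences.

**RL fine-tuning:** A *control* is a progressively measurable function $u$ of the trajectory, which changes the drift to $D+u$. It is *Markov* if it depends only on $(Y_s,s)$. We require a weak solution, with law $Q$, that has finite *energy*
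$$\mathcal E(u)=\frac12\,\mathbb E_Q\int_0^\infty|u_s|^2\,ds .$$
By Girsanov's theorem, this law is unique and $\mathrm{KL}(Q\|P)=\mathcal E(u)$. If $u$ is a sum of controls, each summand must be square-integrable on bounded time intervals, $Q$-almost surely. Controls that fail these requirements are assigned infinite energy and regret.

Fix $m\ge2$ measurable rewards $r_i$ with values in $[0,1]$. For $w$ in the simplex $\Delta_m$, put $r_w=\sum_iw_ir_i$. The continuous-time form of the training objective of Cheng et al. (2025) is
$$J_w(u)=\mathbb E_Q\,r_w(\xi)-\alpha\,\mathcal E(u).$$
Its maximum is $V(w)=\alpha\log\mathbb E_pe^{r_w/\alpha}$. The maximizer is the diffusion $P_w$ associated with $p_w\propto e^{r_w/\alpha}p$. Its drift $D_w$ is a posterior mean, so $|D_w|\le1$. We use the same notation for $w$ outside the simplex.

The regret against retraining is
$$\mathrm{Reg}_w(u)=V(w)-J_w(u)=\alpha\,\mathrm{KL}(Q\|P_w).\tag{1}$$
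By data processing, it also upper-bounds the regret when the KL penalty is placed only on the output law.

**Problem: the price of blending.** Fine-tuning produces controls $u_1,\dots,u_m$ before $w$ is known. The sampler then runs $\sum_iw_iu_i$.

*What is the smallest regret that can be guaranteed, and how does it depend on which rewards each model sees during training?*

## 4 Minimax Limits of Blending

Throughout, $C_m$ depends only on $m$. All proofs are in Appendix A.

### 4.1 Separately fine-tuned models

Let $(S_a)$ be a finite family of subsets covering $[m]$, called *views*. An *additive procedure* produces a control $u=\sum_av_a$, where $v_a$ depends on the rewards only through $(r_i)_{i\in S_a}$. Each $v_a$ may depend arbitrarily on $p$, $\alpha$, $w$, the trajectory and a shared random seed. Energy and reward are averaged over the seed. Put
$$w^*=\max_a\sum_{i\in S_a}w_i .$$

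Singleton views cover the DB-MPA algorithm of Cheng et al. (2025) and its variant that samples one adapter per step. They also cover negative or time-dependent weights, and sums of reward gradients.

**Theorem 1.** *Let $p$ be atomless, $\alpha\le1/2$, $w\in\Delta_m$ and $H\ge1/\alpha$. For every additive procedure there are $\{0,1\}$-valued rewards with $V(w)\ge1-C_m\alpha\log H$ for which*
$$\mathcal E(u)>H\qquad\text{or}\qquad\mathbb E_Q\,r_w(\xi)\le w^*+1/H .$$
*Consequently,*
$$1-w^*-C_m\alpha\log\frac1\alpha\ \le\ \inf_{\text{procedures}}\ \sup_{\text{rewards}}\ \mathrm{Reg}_w\ \le\ 1-w^* .$$

**Remark 1.** When all weights are positive, vanishing regret requires some model to see *every* reward. The conclusion also applies to a KL penalty on the output alone, for every procedure whose energy is $e^{o(1/\alpha)}$.

The proof uses only a partition into $n=\mathrm{poly}(H)$ cells of equal mass. It therefore also applies to the uniform law on the basis vectors of $\mathbb R^n$, where the rewards can be taken $1$-Lipschitz.

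### 4.2 Jointly fine-tuned models

Now each $u_i$ may depend on all rewards. None of them receives $w$.

**Theorem 2.** *Let $\alpha\le1/20$, $\varepsilon\in(0,1]$ and $\kappa=1/(\alpha\varepsilon)$. For every $d$, $p$ and rewards, there are controls $u_1,\dots,u_m$ such that, for all $w\in\Delta_m$,*
$$\mathrm{Reg}_w\Big(\sum_iw_iu_i\Big)\le\alpha\Big(\frac{m-1}2\log\kappa+(m-1)\log\log\kappa+C_m\Big).$$
*Moreover, the output law $q_w$ of the blend satisfies $\mathrm{KL}(q_w\|p_w)\le\varepsilon$.*

The choice $\varepsilon=1/\log(1/\alpha)$ makes the output error vanish and leaves the leading term of the regret unchanged. That term cannot be improved.

**Theorem 3.** *For each $m$ and all sufficiently small $\alpha$, there are a distribution $p$ and $1$-Lipschitz rewards with the following property. Let $u_1,\dots,u_m$ be any controls. Let $(u^w)$ be any family of controls with values in the span of $u_1,\dots,u_m$, at every time and on every trajectory. Then*
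$$\sup_{w\in\Delta_m}\mathrm{Reg}_w(u^w)\ge\alpha\Big(\frac{m-1}2\log\frac1\alpha-C_m\log\log\frac1\alpha\Big).$$

**Remark 2.** The mechanism in Theorem 2 is that the models learn $w$ from the trajectory. At the start of sampling they disagree so that their blend is proportional to the error in a shared estimate of $w$. The resulting motion refines the estimate. Because only the remaining error is transmitted, the energy grows logarithmically with the precision. Afterwards, all models use the optimal drift for the estimate.

**Joint fine-tuning procedure:** Draw $w$ from a distribution $\nu$, sample with the blend, and maximize
$$\mathbb E_{w\sim\nu}\,J_w\Big(\sum_iw_iu_i\Big)$$
over all $m$ controls together. Any solution within $\eta$ of the supremum has $\nu$-average regret at most $\eta$ plus the bound in Theorem 2. The inference algorithm is unchanged.

### 4.3 Markov variant

Standard denoisers see only the current state and time. This restriction costs at most one logarithmic factor under the following assumptions.

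**Theorem 4.** *There is an absolute constant $C$ with the following property. Suppose that $\alpha\le1/2$, the rewards are $L$-Lipschitz with $L\ge1$, and $d\ge Cm\log(m/\alpha)$. Then there are Markov controls $u_1,\dots,u_m$ on $\mathbb R^d$ such that*
$$\sup_{w\in\Delta_m}\mathrm{Reg}_w\Big(\sum_iw_iu_i\Big)\le C\,m\,\alpha\,\log\frac m\alpha\,\log\frac{Ld}\alpha .$$

**Remark 3.** No coordinates are added, and the rewards may depend on all existing coordinates. The estimate of $w$ is stored in the remaining noise and is copied to finer scales as denoising proceeds. For small $\alpha$, the hard instances of Remark 1 and Theorem 3 satisfy these assumptions. Thus the separation between separate and joint training also holds for Markov models.

### 4.4 KL alignment

Consider one reward $r$ and the KL weight $\alpha/\lambda$. The DB-KLA rule of Cheng et al. (2025) blends a fine-tuned drift with the frozen pre-trained drift, which gives the control $\lambda u$. Let $\mathrm{Reg}_\lambda$ denote its regret for this KL weight.

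**Theorem 5.** *There are absolute constants $c,C>0$ such that, for all sufficiently small $\alpha$,*
$$c\,\alpha^{1/3}\le\sup_{p,\,r}\ \inf_u\ \sup_{\lambda\in[1/2,\,2]}\mathrm{Reg}_\lambda(\lambda u)\le C\,\alpha^{1/3}.$$

**Remark 4.** Apply Theorem 2 to the rewards $(0,r_1,\dots,r_m)$, with KL weight $\alpha/2$ and blending weights $(1-\lambda/2,\ \lambda w/2)$. The resulting $m+1$ models serve all $w\in\Delta_m$ and $\lambda\in[1/2,2]$ with regret $O_m(\alpha\log\frac1\alpha)$. The model for the zero reward replaces the frozen anchor. It can subtract the current estimate of $\lambda$ from the signal, which the frozen model cannot do.

## 5 Conclusions

We determined the minimax regret of linear blending under separate training, joint training and frozen-anchor KL control. Linearity itself costs only $(\frac{m-1}2+o(1))\log\frac1\alpha$ nats. Training the models separately costs a constant fraction of the reward range in the worst case.

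The results concern continuous-time samplers and unrestricted drifts. They do not bound network size or training time, and the lower bounds do not cover particle resampling. Whether Markov drifts can attain the sharp constant remains open.

## A Technical Proofs

Constants $c,C$ may change from line to line. They depend only on $m$ in A.1–A.3 and are absolute in A.4–A.5. We write $\mathrm{KL}_\tau$ for the divergence between paths observed up to a stopping time $\tau$. We use two standard inequalities:
$$\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f,\tag{2}$$
$$\mathrm{KL}(Q\|P)\ge Q(E)\log\frac1{P(E)}-\log2.\tag{3}$$

### A.1 Proof of Theorem 1

Partition the unit ball into $n$ cells of $p$-mass $1/n$. An *input* is a tuple $A=(A_1,\dots,A_m)$ of sets of cells. It defines $r_i$ as the indicator of the union of the cells in $A_i$.

The *type* of a cell is the set of indices $i$ for which it belongs to $A_i$. A type, or a cell of that type, is *hidden* if the type is contained in no view. An input is *solvable* if some cell has type $[m]$. We may assume that $[m]$ is hidden, since otherwise $w^*=1$ and the theorem is immediate.

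A function $F$ on inputs has *weight* $e^\Gamma$ if
$$F=e^\Gamma\,\mathbb E\prod_aF_a,$$
where the $F_a$ are random complex-valued functions, $|F_a|\le1$, and $F_a$ depends only on $(A_i)_{i\in S_a}$.

The individual controls may have enormous energy and cancel each other. The next lemma needs a bound only on the energy of their sum.

**Lemma 1.** *Let $H\ge2$. Suppose that on every solvable input the procedure has energy at most $H$ and ends in a hidden cell with probability at least $1/H$. Then there is a $[0,1]$-valued function $F$ of weight $e^{6H^2+m}$ that vanishes on inputs without hidden cells and is at least $1/(3H)$ on solvable inputs.*

*Proof.* Include the seed, if there is one, in the initial sigma-field. Switch $v_a$ off at time $T$, or earlier once $\int|v_a|^2ds$ exceeds $R$. The resulting control $\tilde v_a$ still depends only on its own view. Put
$$\tilde u=\sum_a\tilde v_a,\qquad M=\int\langle\tilde u,dW\rangle,\qquad U=\int|\tilde u|^2ds .$$
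Since $U$ is bounded, $\tilde Q=e^{M-U/2}P$ is a probability measure on every input. With $\Lambda=6H^2$, define
$$F(A)=\mathbb E_P\Big[\mathbf 1\{\xi\text{ lies in a hidden cell}\}\;e^{\Lambda-|M-\Lambda|}\,e^{-U/2}\Big].$$
We have $e^{\Lambda-|M-\Lambda|}\le e^M$, with equality when $M\le\Lambda$. Thus $0\le F\le1$, and $F$ vanishes when there is no hidden cell.

Fix a solvable input, and let $Q^T$ be the law obtained by switching $u$ off at time $T$. Finite energy gives $\mathrm{KL}(Q\|Q^T)\to0$ as $T\to\infty$. The laws $\tilde Q$ and $Q^T$ agree on the event that no control is switched off early, and the probability of this event tends to one as $R\to\infty$.

On that event, $M=\int_0^T\langle u,dW\rangle$. Under $Q$, this integral has mean absolute value at most $\sqrt{2H}+2H\le3H$. Markov's inequality therefore gives
$$F(A)\ge\frac1H-\frac{3H}\Lambda-o(1)\ge\frac1{3H}$$
for sufficiently large $T$ and then $R$. One choice works for all of the finitely many inputs.

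Finally, let $\tau$ be a standard Cauchy variable and $W'$ a Brownian motion, independent of each other and of the path. Averaging over them,
$$e^{-|M-\Lambda|}e^{-U/2}=\mathbb E_{\tau,W'}\Big[e^{-\mathrm i\tau\Lambda}\prod_a\exp\Big(\mathrm i\int\langle\tilde v_a,\ \tau\,dW+dW'\rangle\Big)\Big].$$
The indicator in $F$ is the sum, over at most $2^m$ hidden types $I$, of $\prod_{i\in I}r_i(\xi)\prod_{i\notin I}(1-r_i(\xi))$. Assign each of these factors to a view containing its index. This gives weight $e^{\Lambda+m}$. ∎

**Lemma 2.** *Let $\Gamma\ge1$ and $\eta\in(0,1]$. Suppose that a $[0,1]$-valued function $F$ has weight $e^\Gamma$ and vanishes on inputs without hidden cells. If $n\ge(2\Gamma/\eta)^C$, then $F\le\eta$ on some solvable input.*

*Proof.* Averaging over permutations of the cells preserves the hypotheses, and it suffices to prove the conclusion for the average. We may thus regard $F$ as a function of the vector $\mathbf c$ that counts cells of each nonempty type. Let $\mathbf e_I$ count a single cell of type $I$.

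*Step 1: one hidden cell is hard to detect.* Fix a hidden type $I$, of size $k\ge2$, and an integer $t\ge2$. Put $\rho=t^{-2^k}$ and $b=\rho^{-k}$.

In a block of $b$ cells, place each cell in each $A_i$, $i\in I$, independently with probability $\rho$, and in no other set. Let $X$ count the cells of type $I$. Let $\mu_0$ and $\mu_1$ be the laws of the block conditioned on $X=0$ and $X=1$. Both events have probability at least $1/4$.

Let $N_I$ be the count vector of $t$ independent $\mu_0$-blocks. It contains only types that are proper subsets of $I$. We claim that, for every fixed $\mathbf c$ with $|\mathbf c|_1+tb+1\le n$,
$$\big|\mathbb EF(\mathbf c+\mathbf e_I+N_I)-\mathbb EF(\mathbf c+N_I)\big|\le C_0\Gamma^2/t.\tag{4}$$

For a real function $f$ of independent variables $(x_i)_{i\in I}$, define
$$\|f\|_\square^{2^k}=\mathbb E\prod_{\omega\in\{0,1\}^I}f\big((x_i^{\omega_i})_{i\in I}\big),$$
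where $x_i^0,x_i^1$ are independent copies of $x_i$. This norm is multiplicative over independent blocks. Repeated use of Cauchy–Schwarz gives the inequality of Babai et al. (1992):
$$\Big|\mathbb E\,f\prod_{i\in I}F_i\Big|\le\|f\|_\square\quad\text{if }|F_i|\le1\text{ and }F_i\text{ does not depend on }x_i.\tag{5}$$

Take $x_i$ to be the restriction of $A_i$ to a block. The density of $\mu_1-\mu_0$ with respect to the unconditioned law is
$$f=\frac{\mathbf 1\{X=1\}}{\Pr(X=1)}-\frac{\mathbf 1\{X=0\}}{\Pr(X=0)},\qquad |f|\le4,\quad\mathbb Ef=0 .$$

For a single cell, consider the $2^k$ indicators that it has type $I$ at the corners $\omega$. Each has mean $\rho^k$, and any two equal one together with probability at most $\rho^{k+1}$. Their joint law is therefore within $C\rho^{k+1}$, in total variation, of independent indicators with the same means.

Summing over the $b$ cells, the $2^k$ values of $X$ are within $C\rho$ of being independent. Under independence, the expectation defining $\|f\|_\square$ is zero. Hence $\|f\|_\square\le C/t$.

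Now add $t$ independent blocks to $\mathbf c$, each drawn from $(1-z)\mu_0+z\mu_1$. The mean of $F$ is a polynomial $G(z)=\sum_jg_jz^j$ with $0\le G\le1$ on $[0,1]$, and
$$g_j=\binom tj\int F\;d\big((\mu_1-\mu_0)^{\otimes j}\otimes\mu_0^{\otimes(t-j)}\big).$$
Every view misses an element of $I$. After fixing the last $t-j$ blocks, we can therefore apply (5) to each product in the representation of $F$. This yields
$$|g_j|\le e^\Gamma\binom tj\Big(\frac Ct\Big)^j\le e^\Gamma\frac{C^j}{j!}.$$

Truncating $G$ at degree $\lceil C'\Gamma\rceil$, for a large enough $C'$, changes it by at most $1$ on $[0,1]$. Markov's polynomial inequality states that $\|h'\|_\infty\le2(\deg h)^2\|h\|_\infty$ on $[0,1]$. It gives $|g_1|\le C\Gamma^2$.

On the other hand,
$$g_1/t=\mathbb EF(\mathbf c+\mathbf e_I+N_I')-\mathbb EF(\mathbf c+N_I),$$
where $N_I'$ omits one of the $tb$ independent cells of $N_I$. The omitted cell has empty type with probability at least $1-k\rho$. This proves (4).

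*Step 2: erase all hidden cells.* Take $C_0\ge1$ and $n_m=1$. For $k=m,\dots,2$, set
$$t_k=\lceil2^mC_0\Gamma^2n_k/\eta\rceil,\qquad n_{k-1}=n_k+2^m\,t_k^{\,1+k2^k}.$$
Then $n_1\le(2\Gamma/\eta)^C\le n$. For each hidden $I$, draw $N_I$ independently with parameter $t_{|I|}$. The vector
$$\mathbf c^*=\mathbf e_{[m]}+\sum_{I\text{ hidden}}N_I$$
describes a solvable input, and its construction uses at most $n_1$ cells.

Erase its hidden cells one at a time, taking the types in decreasing order of size. When type $I$ is reached, $N_I$ is still intact and is independent of the rest of the vector. There are at most $n_{|I|}$ cells of type $I$, because they come from $\mathbf e_{[m]}$ or from some $N_{I'}$ with $I'\supsetneq I$.

Conditioning on the rest of the vector and applying (4), we see that erasing these cells changes $\mathbb EF$ by at most $\eta/2^m$. At the end $F=0$. Hence $\mathbb EF(\mathbf c^*)\le\eta$. ∎

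*Proof of Theorem 1.* Take $\Gamma=6H^2+m$, $\eta=1/(4H)$ and $n=\lceil H^C\rceil$. By Lemma 2, the hypothesis of Lemma 1 fails on some solvable input. On that input, $V(w)\ge1-\alpha\log n$, and every cell that is not hidden has reward at most $w^*$. This proves the first assertion.

For $H=1/\alpha$, either alternative gives $J_w(u)\le w^*+\alpha$, which proves the lower bound on regret.

For the upper bound, choose a view $S_a$ of weight $w^*$. Let $v_a$ be optimal for the reward $\sum_{i\in S_a}w_ir_i$, and set all other controls to zero. The omitted reward lies in $[0,1-w^*]$, so the regret is at most $1-w^*$. ∎

### A.2 Proof of Theorem 2

Put $k=m-1$. Identify the affine hull of $\Delta_m$ with $\mathbb R^k$ through the first $k$ coordinates. The function $V$ is smooth and convex there, and its partial derivatives lie in $[-1,1]$. Define
$$\Phi(x)=\kappa\big(V(x)+|x|^2\big),\qquad\psi_x(v)=\Phi(x+v)+\Phi(x-v)-2\Phi(x).$$
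Let $K(x,h)=\{v:\psi_x(v)\le h\}$. This is a symmetric convex body, and we write $\|\cdot\|_{x,h}$ for the norm with this unit ball. Note that
$$2\kappa|v|^2\le\psi_x(v)\le2\sqrt k\,\kappa|v|+2\kappa|v|^2.\tag{6}$$
Let $\mathcal U$ be the set of points within distance one of the simplex.

**Lemma 3.**

*(a) $K(x,h)\subset K(x,2h)\subset2K(x,h)$.*

*(b) If $\|x'-x\|_{x,h}\le1/8$, then $\|\cdot\|_{x,h}$ and $\|\cdot\|_{x',h}$ agree within a factor of $4$.*

*(c) $\displaystyle\int_{\mathcal U}\frac{dx}{\operatorname{vol}K(x,1)}\le C\kappa^{k/2}$.*

*Proof.* Part (a) holds because $\psi_x$ is convex and vanishes at zero.

For (b), subtract the tangent plane at $x$ from $\Phi$. Then $0\le\Phi\le h$ on $x+K(x,h)$. If $x'-x$ and $v$ both lie in $\frac12K(x,h)$, it follows that $\psi_{x'}(v)\le2h$. By (a), $\frac14K(x,h)\subset K(x',h)$. Under the hypothesis of (b), this also gives $x-x'\in\frac12K(x',h)$, so we can exchange $x$ and $x'$.

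For (c), let $x(g)$ and $\Sigma(g)$ be the mean and covariance of the density proportional to $e^{\langle g,z\rangle-\Phi(z)}$. Integration by parts gives $g=\mathbb E\nabla\Phi(z)$, and hence $|g-2\kappa x(g)|\le C\kappa$. The map $g\mapsto x(g)$ is therefore proper. Its Jacobian $\Sigma(g)$ is positive definite, so it is a diffeomorphism of $\mathbb R^k$. The preimage of $\mathcal U$ has volume at most $C\kappa^k$.

An isotropic log-concave density $f$ on $\mathbb R^k$ satisfies $f(v)\ge2^{-9k|v|}f(0)$ for $|v|\le1/9$ (Lovász and Vempala, 2007, Theorem 5.14). Thus $\psi_{x(g)}(\Sigma(g)^{1/2}v)\le1$ when $|v|\le1/(18k)$. It follows that $\operatorname{vol}K(x(g),1)\ge c\sqrt{\det\Sigma(g)}$.

Cauchy–Schwarz and the substitution $dx=\det\Sigma\,dg$ now give
$$\int_{\mathcal U}\frac{dx}{\sqrt{\det\Sigma}}\le\Big(\operatorname{vol}(\mathcal U)\int_{\mathcal U}\frac{dx}{\det\Sigma}\Big)^{1/2}\le C\kappa^{k/2}.\qquad∎$$

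*Proof of Theorem 2. Step 1: adaptive measurements.* By (6), we can choose an integer $\ell\le C\log\kappa$ such that $\|x-w\|_{w,2^\ell}\le1/8$ for all $x,w$ in the simplex. Put $h_j=2^{\ell-j}$ and $\gamma^2=C\log\kappa$. Start from any $x_0\in\Delta_m$.

In round $j=1,\dots,\ell$, the John ellipsoid of $K(x_{j-1},h_{j-1})$ gives a positive definite matrix $A_j$ with
$$\|v\|_{x_{j-1},h_{j-1}}\le|A_jv|/\gamma\le\sqrt k\,\|v\|_{x_{j-1},h_{j-1}} .$$
Observe $A_jw+g_j$, where $g_j$ is a fresh standard Gaussian vector. Choose $x_j\in\Delta_m$ so that $A_jx_j$ is closest to the observation. Projection onto a convex set is a contraction, so $|A_j(x_j-w)|\le|g_j|$.

If the constant in $\gamma$ is large enough, then all $|g_j|\le\gamma/64$ with probability at least $1-\kappa^{-2}$. On this event, induction and Lemma 3(a,b) give
$$\|x_j-w\|_{w,h_j}\le8\|x_j-w\|_{x_{j-1},h_{j-1}}\le1/8$$
for every $j$. They also give $|A_jv|\le C\gamma\|v\|_{w,1}$. Outside this event, (6) still gives $|A_jv|\le C\gamma\kappa\|v\|_{w,1}$. Therefore
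$$\mathbb E_w\sum_j|A_jv|^2\le C(\log\kappa)^2\,\|v\|_{w,1}^2.\tag{7}$$

Put $\hat w=x_\ell$. For $x,w$ in the simplex,
$$\mathrm{KL}(p_x\|p_w)=\frac{V(w)-V(x)-\langle\nabla V(x),w-x\rangle}\alpha\le\varepsilon\,\psi_x(w-x).$$
On the good event, $\|w-\hat w\|_{\hat w,1}\le1/2$, so this divergence is at most $\varepsilon/2$ at $x=\hat w$. It is always at most $2/\alpha$. Thus
$$\mathbb E_w\,\mathrm{KL}(p_{\hat w}\|p_w)\le3\varepsilon/4.\tag{8}$$

*Step 2: a blend that performs the measurements.* Divide $[0,\delta]$, with $\delta\le1$, into $k\ell$ equal slots, one for each row of each $A_j$. Let $a_s$ be the current row divided by the square root of the slot length. The measurements are then the normalized increments of a scalar process $Z$ with drift $\langle a_s,w\rangle$ and unit noise. Call its law $\mathsf Z_w$.

Let $\pi$ be the probability measure on $\mathcal U$ with density proportional to $1/\operatorname{vol}K(x,1)$. Let $\bar w_s$ be the posterior mean given $Z$ up to time $s$, under the prior $\pi$. On $[0,\delta]$, use the control
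$$u^w_s=\langle a_s,\,w-\bar w_s\rangle\,e_1,$$
where $Z$ is computed from the trajectory by solving
$$dZ_s=\langle a_s,\bar w_s\rangle\,ds+dW^1_s .$$

Within each slot, $\bar w_s$ is a Lipschitz function of $Z_s$, because $\pi$ has compact support. So this equation has a unique pathwise solution, and solving it does not require $w$. Under the control $u^w$, the process $Z$ has law $\mathsf Z_w$.

After time $\delta$, use $u^w=D_{\hat w}-D$. On every trajectory, $u^w$ is affine in $w$. Hence $u^w=\sum_iw_iu_i$, where $u_i$ is its value at the $i$th vertex.

*Step 3: the energy of the measurements.* By the innovations theorem, $Z$ has drift $\langle a_s,\bar w_s\rangle$ under $\bar{\mathsf Z}=\int\mathsf Z_x\,\pi(dx)$. The energy spent on $[0,\delta]$ is therefore exactly
$$\mathcal E_0=\mathrm{KL}(\mathsf Z_w\|\bar{\mathsf Z}).$$

Let $\rho=1/(8\log\kappa)$ and $E=w+\rho K(w,1)\subset\mathcal U$. Lemma 3(b,c) gives $\pi(E)\ge c\rho^k\kappa^{-k/2}$. For $x\in E$, (7) gives
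$$\mathrm{KL}(\mathsf Z_w\|\mathsf Z_x)=\tfrac12\,\mathbb E_w\sum_j|A_j(w-x)|^2\le C .$$
Restricting the mixture to $E$ and using convexity of the divergence, we obtain
$$\mathcal E_0\le\log\frac1{\pi(E)}+C\le\frac k2\log\kappa+k\log\log\kappa+C.\tag{9}$$

*Step 4: the effect on the output.* Put $\zeta=2|Y_\delta|+\delta$. The SDE and Cauchy–Schwarz give $\mathbb E\zeta\le C\sqrt{\delta(1+\mathcal E_0)}$.

Let $p_x'$ be the conditional law of $\xi$ given $Y_\delta$ under $P_x$. It is proportional to $e^{\langle Y_\delta,\xi\rangle-\delta|\xi|^2/2}p_x$, so its density with respect to $p_x$ lies in $[e^{-\zeta},e^\zeta]$. The same bounds hold for $dP/dP_w$ on paths up to time $\delta$.

Since $|\log(dp_{\hat w}/dp_w)|\le2/\alpha$, both $\mathrm{KL}(p'_{\hat w}\|p'_w)$ and $\mathrm{KL}(p'_{\hat w}\|p_w)$ are at most $\mathrm{KL}(p_{\hat w}\|p_w)+C\zeta/\alpha$. The chain rule, convexity and (8) give
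$$\mathrm{KL}(Q\|P_w)\le\mathcal E_0+\frac{3\varepsilon}4+\frac{C\,\mathbb E\zeta}\alpha,\qquad\mathrm{KL}(q_w\|p_w)\le\frac{3\varepsilon}4+\frac{C\,\mathbb E\zeta}\alpha .$$
Choose $\delta$ so that the last term is at most $\varepsilon/4$ for all $w$. Equations (1) and (9) complete the proof. ∎

### A.3 Proof of Theorem 3

Put $k=m-1$ and $\ell=\log(1/\alpha)$. Take a maximal set $w^1,\dots,w^d\in\Delta_m$ with pairwise distances at least $\sqrt{2\alpha\ell^4}$. Then
$$\log d=\frac k2\ell-2k\log\ell+O(1).$$
On the basis vectors of $\mathbb R^d$, define
$$p(e_j)\propto e^{-|w^j|^2/(2\alpha)},\qquad r_i(e_j)=w^j_i .$$
The rewards extend to $1$-Lipschitz functions with values in $[0,1]$. Since $p_w(e_j)\propto e^{-|w-w^j|^2/(2\alpha)}$, we have $p_{w^j}(e_i)\le e^{-\ell^4}$ for $i\ne j$.

Let $Q_j$ be the law of the sampler at $w^j$, and let $b_j$ be its total drift. Put $P_j=P_{w^j}$ and $R=\max_j\mathrm{KL}(Q_j\|P_j)$. We may assume $R\le k\ell$, since otherwise we are done.

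*Step 1: $b_j$ must be close to $e_j$.* Put $T=\ell^2$. Let $\mathsf W_j$ be the law of Brownian motion with drift $e_j$, and $\mathsf W_0$ the law with zero drift. Up to time $T$,
$$\log\frac{dP_j}{d\mathsf W_j}\le\log\big(1+d\,e^{-\ell^4+2|Y_T|_\infty}\big)\le\log2+C\,|Y_T|_\infty^2/\ell^4 .$$

Under $P_j$, the vector $B_T=Y_T-T\xi$ satisfies $\mathbb E\,e^{|B_T|_\infty^2/(4T)}\le\sqrt2\,d$. By (2),
$$\mathbb E_{Q_j}|Y_T|_\infty^2\le2T^2+8T\big(R+\log(2d)\big)\le C\ell^4 .$$
Consequently,
$$\frac12\,\mathbb E_{Q_j}\int_0^T|b_j-e_j|^2ds=\mathrm{KL}_T(Q_j\|\mathsf W_j)\le R+C=:R'.\tag{10}$$

*Step 2: each trajectory allows few directions.* Let $\Pi_s$ be the orthogonal projection onto the span of $D,u_1,\dots,u_m$ at time $s$. It is the same function of the trajectory for every $j$, and its rank is at most $m+1$. Define
$$E_j=\Big\{\int_0^T|\Pi_se_j|^2ds\ge1/T\Big\}.$$
Since $\sum_j|\Pi_se_j|^2\le m+1$, each trajectory belongs to at most $(m+1)T^2$ of these events. Fix $j$ with $\mathsf W_0(E_j)\le(m+1)T^2/d$.

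The drift $b_j$ lies in the range of $\Pi_s$, so
$$|b_j-e_j|^2=|b_j-\Pi_se_j|^2+1-|\Pi_se_j|^2.\tag{11}$$
Outside $E_j$, the integral of (11) over $[0,T]$ is at least $T/2$. By (10), $Q_j(E_j)\ge1-C/\ell$.

*Step 3: change of measure.* Let $\tau$ be the first time at which $\int_0^\tau|\Pi_se_j|^2ds=1/T$, capped at $T$. The event $E_j$ is determined by time $\tau$. By (10), (11) and Minkowski's inequality,
$$\mathrm{KL}_\tau(Q_j\|\mathsf W_0)=\frac12\,\mathbb E_{Q_j}\int_0^\tau|b_j|^2ds\le\frac12\big(\sqrt{2R'}+T^{-1/2}\big)^2\le R+C .$$
By (3), the left side is at least
$$\Big(1-\frac C\ell\Big)\log\frac d{(m+1)T^2}-\log2\ \ge\ \frac k2\ell-C\log\ell .$$
The theorem follows from (1). ∎

### A.4 Proof of Theorem 4

Put $\ell=\lceil C\log(m/\alpha)\rceil$ and $n=m\ell$. Choose two disjoint sets of $n$ coordinates, called banks $0$ and $1$. Index each bank by $(i,j)\in[m]\times[\ell]$.

We construct a total drift $b^w(y,s)$ that is affine in $w$. Its values at the vertices, minus $D$, are the required controls.

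*Phase 1: learn $w$ during $[0,1]$.* Coordinates outside bank $0$ have drift zero. For bank $0$, put $s_j=2^{j-\ell}$ and $\gamma^2=C\ell$, and define
$$c_{i,0}=0,\qquad c_{i,j}=c_{i,j-1}+\tfrac14\big(\tfrac34\big)^{j-1}\operatorname{sign}(y_{ij}),\qquad z_{ij}=\big(\tfrac43\big)^{j-1}(w_i-c_{i,j-1}).$$
Give the coordinate $y_{ij}$ the drift
$$\begin{cases}0,&s<s_{j-1},\\ \gamma z_{ij}\sqrt{s_j}/s_{j-1},&s_{j-1}\le s<s_j,\\ 1/y_{ij},&s_j\le s<1.\end{cases}$$
This drift is Markov and affine in $w$. In the last interval, $|y_{ij}|$ is a three-dimensional Bessel process, so the sign of $y_{ij}$ never changes. Given the earlier signs, $y_{ij}(s_j)/\sqrt{s_j}$ has law $\mathcal N(\gamma z_{ij},1)$.

Suppose that $|z_{ij}|\le1$. Then $|w_i-c_{i,j}|\le(3/4)^j$, unless $|z_{ij}|>1/2$ and $y_{ij}$ has the opposite sign to $z_{ij}$. The probability that such a failure ever occurs is at most $ne^{-\gamma^2/8}\le4^{-\ell}$. Also, $|c_{i,j}|\le1$ always. With $\hat w=(c_{i,\ell})_i$, we obtain
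$$\mathbb Ez_{ij}^2\le5,\qquad\mathbb E|\hat w-w|_1\le\alpha.\tag{12}$$

The middle interval contributes $2\gamma^2\mathbb Ez_{ij}^2\le C\ell$ per coordinate to $\mathbb E\int|b^w|^2ds$. A three-dimensional Bessel process started at $a$ satisfies $\mathbb E\,y_t^{-2}\le C/(a^2+t)$. The last interval therefore contributes at most $C\,\mathbb E\log(1+y_{ij}(s_j)^{-2})\le C\ell$. Since $|D_w|\le1$,
$$\mathrm{KL}_1(Q\|P_w)\le Cn\ell.\tag{13}$$
The same Gaussian and Bessel laws show that every coordinate $y$ of either bank satisfies
$$\mathbb E\,y(1)^2\le C\ell,\qquad\mathbb E\log_+\frac1{|y(1)|}\le C.\tag{14}$$

*Phase 2: store the estimate during $[1,T)$.* Let $T=2^N$, where $N=\lceil C\log(Ld/\alpha)\rceil\ge\ell$. Define a message $\sigma(y,s)\in\{\pm1\}^n$ as follows.

- For $s\in[1,2)$, read the signs of bank $0$.
- For $s\in[2^\nu,2^{\nu+1})$ with $\nu\ge1$, read $(-1)^{\lfloor2^{\nu/2}y_{ij}/s\rfloor}$ from bank $\nu\bmod2$.

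The message $\sigma$ at time $1$ determines $\hat w$. Let $h_\sigma(y,s)$ be the probability under $P_{\hat w}$, given $Y_s=y$, that the message equals $\sigma$ throughout $[s,T)$.

We run $P_{\hat w}$ conditioned on the message staying constant. This is a Doob transform, with drift $D_{\hat w}+\nabla\log h_\sigma$ in the interior of the region carrying the message $\sigma$. Since $\sigma$ can be read from the current state, these formulas define a single Markov drift that does not depend on $w$.

**Lemma 4.** *If the bank coordinates of $y$ are nonzero and $\sigma=\sigma(y,1)$, then*
$$-\log h_\sigma(y,1)\le C\sum_{a\text{ in the two banks}}\Big(N+y_a^2+\log_+\frac1{|y_a|}\Big).$$

*Proof.* Condition on $\xi$. Whatever the tilt, the coordinates of $Y$ are then independent Brownian motions with drifts in $[-1,1]$. It suffices to prove a bound for one coordinate, $Y_s=s\xi+B_s$, uniformly in $\xi$.

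Suppose that this coordinate is read during $[2^\nu,2^{\nu+1})$, with $\nu\ge1$. It is unconstrained during the preceding dyadic interval. Put $\tilde B_t=2^{-\nu/2}B_{2^\nu t}$ for $t\in[1/2,2]$. The quantity being rounded is $2^{\nu/2}\xi+\tilde B_t/t$.

Choose $a\in[-1,1]$ so that $2^{\nu/2}\xi+a$ is the midpoint of an interval between consecutive integers with the required parity. Let $\phi$ be the path that moves linearly from $\tilde B_{1/2}$ to $a$ on $[1/2,1]$ and equals $at$ on $[1,2]$.

If $|\tilde B-\phi|<1/2$ throughout, then the bit is correct and $|\tilde B_2|\le5/2$. By the Cameron–Martin formula and Jensen's inequality, this event has conditional probability at least
$$c\exp\Big(-\frac12\int\dot\phi^2\Big)\ge\exp\big(-C(1+\tilde B_{1/2}^2)\big).$$
At the next use of this coordinate, the rescaled starting value is $\tilde B_2/2$, which is bounded. Each later use therefore costs only a constant factor.

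Bank $0$ must also keep its sign during $[1,2)$. By symmetry, take $y>0$ and put $\theta=\min(y,1)$. Brownian motion started at $y$ stays in $(y-\theta,\,y-\theta+2)$ for unit time with probability at least $c\sin(\pi\theta/2)\ge c\theta$, by the principal Dirichlet eigenfunction. A drift in $[-1,1]$ changes this probability by at most a constant factor.

On these events, the first rescaled starting value in either bank is at most $C(1+|y|)$ in absolute value. Multiplying the conditional probabilities proves the lemma. ∎

Let $Q'$ be the law that follows Phases 1 and 2 and continues with $P_{\hat w}$ after time $T$. Given $Y_1$, the log-likelihood ratio of $P_{\hat w}$ to $P_w$ is at most $2|\hat w-w|_1/\alpha$. The chain rule, (12)–(14) and Lemma 4 give
$$\mathrm{KL}(Q'\|P_w)\le Cn\ell-\mathbb E\log h_\sigma(Y_1,1)+2\le CnN.\tag{15}$$

*Phase 3: release the message.* The actual sampler uses the pre-trained drift after time $T$. Its law $Q$ agrees with $Q'$ up to time $T$, and
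$$\mathrm{KL}(Q\|P)\le\mathrm{KL}(Q'\|P)\le H:=CnN+1/\alpha .$$

Under $P$, the vector $\sqrt T(Y_T/T-\xi)$ is standard Gaussian. By (2), under both $Q$ and $Q'$,
$$\mathbb E|Y_T/T-\xi|^2\le4(H+d)/T .$$
Their expected rewards thus differ by at most $4L\sqrt{(H+d)/T}$, which is at most $\alpha$ by the choice of $N$. With (15), the regret is at most $C\alpha nN$. ∎

### A.5 Proof of Theorem 5

Write $P_\lambda$ and $D_\lambda$ for the diffusion and drift associated with $e^{\lambda r/\alpha}p$. Write $Q_\lambda$ for the law of the sampler. Since $\mathrm{Reg}_\lambda=(\alpha/\lambda)\,\mathrm{KL}(Q_\lambda\|P_\lambda)$, we must show that the minimax divergence has order $\alpha^{-2/3}$.

*Upper bound.* Put $\gamma=\alpha^{-1/3}$ and use $u=\gamma e_1$ on $[0,1]$. Then $\mathrm{KL}_1(Q_\lambda\|P_\lambda)\le C\gamma^2$. Let $\hat\lambda$ be $W_1^1/\gamma$ clipped to $[1/2,2]$. Its error is at most $|g|/\gamma$, for a standard Gaussian $g$.

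After time $1$, use $u=v/\hat\lambda$, where $v=D_{\hat\lambda}-D$. The applied control is $\theta v$, with $\theta=\lambda/\hat\lambda$. The process
$$X_s=\log\mathbb E_P\big[e^{\hat\lambda r(\xi)/\alpha}\mid Y_s\big],$$
with $\hat\lambda$ held fixed, stays in $[0,2/\alpha]$. By Itô's formula, under $Q_\lambda$ it has drift $(\theta-\frac12)|v|^2$ and quadratic variation $\int|v|^2ds$.

In this clock, $X$ is a Brownian motion with drift $\theta-\frac12$ that has not left the interval. The conditional mean of $\int_1^\infty|v|^2ds$ is therefore at most $C/\alpha^2$ for every $\theta$, and at most $8/\alpha$ when $\theta\ge3/4$. The event $\theta<3/4$ has probability at most $e^{-c\gamma^2}$.

Comparing first with $P_{\hat\lambda}$ and then with $P_\lambda$, we get
$$\begin{aligned}\mathrm{KL}(Q_\lambda\|P_\lambda)&\le C\gamma^2+\frac12\,\mathbb E\Big[(\theta-1)^2\int_1^\infty|v|^2ds\Big]+\frac{\mathbb E|\hat\lambda-\lambda|}\alpha\\&\le C\Big(\gamma^2+\frac1{\alpha\gamma^2}+\frac{e^{-c\gamma^2}}{\alpha^2}+\frac1{\alpha\gamma}\Big)\le C\alpha^{-2/3}.\end{aligned}$$

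*Lower bound.* Let $p$ be supported on $\{0,1\}\subset\mathbb R$, with $p(1)/p(0)=e^{-1/\alpha}$. Put $r(0)=0$ and $r(1)=1$. Set $\lambda_\pm=1\pm\alpha^{1/3}$ and $G=\alpha^{-2/3}$, and write $P_\pm,Q_\pm$ for the corresponding laws. Both $P_-(\xi=1)$ and $P_+(\xi=0)$ are at most $e^{-G}$.

Suppose that $\mathrm{KL}(Q_\pm\|P_\pm)\le\eta G$ for both signs, where $\eta$ is a small absolute constant. Take $\alpha$ small enough that $\eta G\ge1$. By (3),
$$Q_-(\xi=1)\le2\eta,\qquad Q_+(\xi=0)\le2\eta.\tag{16}$$

Let $U=\lambda_-^2\int_0^\infty|u|^2ds$. Under $Q_-$ we have $\log(dQ_-/dP)=M+U/2$, where $M$ is the terminal value of a martingale with quadratic variation $U$. Since $\mathbb E\,e^{-M/2-U/8}\le1$, with probability at least $0.95$,
$$\log\frac{dQ_-}{dP}\ge\frac U4-6 .$$

On $\{\xi=0\}$ we have $dP_-/dP\le1$, so the left side is at most $\log(dQ_-/dP_-)$. The positive part of the latter has $Q_-$-mean at most $\eta G+1\le2\eta G$. It is therefore at most $40\eta G$ with probability at least $0.95$. Together with (16), this shows that
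$$E=\{\xi=0,\ U<200\eta G\}$$
satisfies $Q_-(E)\ge0.8$.

Now switch $u$ off when $\lambda_-^2\int|u|^2ds$ reaches $200\eta G$. This leaves $Q_-(E)$ and $Q_+(E)$ unchanged. The divergence between the two modified laws is at most
$$\frac{(\lambda_+-\lambda_-)^2}{2\lambda_-^2}\cdot200\eta G\le C\eta .$$
Pinsker's inequality gives $Q_+(E)\ge0.8-\sqrt{C\eta}$. For small $\eta$, this contradicts (16). ∎
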